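\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\RH}{\mathcal{R}_K^{\mathcal{H}}}
\newcommand{\ps}{p^{\mathsf{stat}}}
\newcommand{\lp}{\underline{p}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Learning MDPs with Partially Adversarial Transitions\\ without Upper Occupancy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
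\maketitle

\begin{abstract}
We give a short proof of the history-dependent regret guarantee of Schlisselberg, Lancewicki and Mansour for episodic MDPs with adversarial losses, bandit feedback, and adversarial transitions at $\Lambda$ of the $H$ steps. With $S$ states, $A$ actions and $K$ episodes, the regret is $\tilde O(HS^\Lambda\sqrt{KSA^{\Lambda+1}}+H^2S\sqrt{AK})$ with high probability, and the first term improves to $H\sqrt{KS^{\Lambda+2}A^{\Lambda+1}}$ for consecutive adversarial steps. The simplification comes from the loss estimator. We replace its upper occupancy bound by a \emph{discount along the observed trajectory}. The cost of learning the transitions is then bounded by counting visits, and no perturbation bound for occupancy measures is needed.
\end{abstract}

\section{Introduction}

When only the losses of an episodic MDP are adversarial, one can attain $\sqrt K$ regret with polynomial dependence on the other parameters \citep{jin2020}. When all transitions are adversarial too, bandit feedback forces an exponential dependence on the horizon \citep{tian2021}. \citet{slm2026} interpolate between these cases by giving the adversary control of the transitions at $\Lambda$ fixed steps. Their main result, Theorem~4.1 of that paper, bounds the regret against all history-dependent policies by a quantity that is exponential in $\Lambda$ alone.

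Their algorithm, \texttt{COM-OMD}, runs online mirror descent (OMD) over \emph{conditioned occupancy measures} (COMs). It divides each observed loss by an upper occupancy bound, which is a maximum over a confidence set of transition functions. Two parts of the analysis are long. One is the correspondence between COMs and a polytope given by nine families of constraints. The other is a second-order perturbation bound for COMs (their Lemma~4.2), which is needed because each coordinate attains its maximum at a different transition function. We show that both parts can be dropped.

\medskip\noindent\textbf{Our contributions:}

\smallskip\noindent\textbf{A simpler proof.}
We multiply each observed loss by one factor for every stochastic transition that preceded it, namely the ratio of the lower to the upper confidence bound on that transition's probability. A one-line induction shows that the resulting estimator is optimistic. Its bias is visible on the trajectory and is bounded using $\sum_{j\le m}j^{-1/2}\le2\sqrt m$. The induction uses flow conservation in one direction only, so a single family of inequalities replaces the polytope. The outside tools are the Chernoff and Azuma--Hoeffding bounds, the Pythagorean inequality for Bregman projections and, for the running time, the ellipsoid method.

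\smallskip\noindent\textbf{The full guarantee.}
Theorem~\ref{thm:main} gives both regret bounds of the original theorem, with high probability, with the same parameter values, and in polynomial time. It allows an adaptive adversary, has explicit constants, and does without the additive term $H^3S^2A$. The theorem is about our variant of \texttt{COM-OMD}. Some modification is unavoidable, since \texttt{COM-OMD} itself can exceed the stated bound for moderate $K$ (Proposition~\ref{prop:original}).

\subsection{Related Work}

OMD over occupancy measures is due to \citet{zimin2013}. \citet{rosenberg2019} extended it to unknown transitions, and \citet{jin2020} handled bandit feedback by combining upper occupancy bounds with the implicit exploration of \citet{neu2015}. The proof of \citet{slm2026} follows that of \citet{jin2020}, and it is the only earlier proof of their theorem that we know. COMs and the factorization of the value in Section~\ref{sec:com} are their ideas. When every step is adversarial, a COM is a sequence-form strategy. That case was studied by \citet{wang2026} and, for games with perfect recall, by \citet{kozuno2021}.

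The ingredients of our estimator have precedents for stationary transitions. Lower confidence bounds serve as a sub-stochastic transition function in \citet{jin2023} and \citet{zhang2026}. \citet{li2026} control the relative error of a transition probability by the number of times that transition was seen, and cut each trajectory at its first rarely seen transition. Our discount is a soft form of this cut. \citet{levy2026} obtain optimism in policy optimization by discounting sampled returns. The last three papers reach the optimal dependence on $S$ for $\Lambda=0$, which we do not, and they use log-barriers together with blocks or delayed losses. We have not seen the ratio of confidence bounds used in place of the upper occupancy bound.

\section{Preliminaries}

The MDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, horizon $H$ and initial state $\sinit$. A \emph{prefix} is a sequence $\tau=(s_1,a_1,\dots,s_h)$ with $s_1=\sinit$ and $h\le H$. A history-dependent policy maps prefixes to distributions over $\cA$, and $\mathcal H$ is the set of these policies.

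\smallskip\noindent\textbf{Learner-environment interaction.}
Before episode $k\in[K]$, the learner picks $\pi^k\in\mathcal H$, and the adversary picks losses $\ell_h^k(s,a)\in[0,1]$ for $h\le H$ and transitions $p_h^k(\cdot\mid s,a)$ for $h<H$. Both may use the earlier episodes. The learner follows $\pi^k$ and sees only its trajectory $(s_h^k,a_h^k)_{h\le H}$ and the losses along it.

\smallskip\noindent\textbf{Partially adversarial dynamics.}
A known set $\bL\subseteq[H-1]$ of $\Lambda$ steps is \emph{adversarial}. Every other step $h<H$ is \emph{stochastic}, meaning that $p_h^k=\ps_h$ for all $k$, where $\ps_h$ is fixed and unknown. A \emph{block} is a maximal run of consecutive adversarial steps, and $b$ denotes an upper bound on the number of blocks. One can always take $b=\Lambda$, and $b=1$ if the adversarial steps are consecutive.

\smallskip\noindent\textbf{Regret.}
Let $V_k^\pi$ be the expected total loss of $\pi$ under $p^k$ and $\ell^k$. The history-dependent regret is
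\[
\RH=\sum_{k=1}^K V_k^{\pi^k}-\min_{\pi\in\mathcal H}\sum_{k=1}^K V_k^\pi .
\]

\noindent\textbf{Additional Notations.}
$\E_k$ conditions on everything determined before episode $k$ is played, including $p^k$ and $\ell^k$. Products, exponentials and inequalities of vectors are entrywise. We write $t_+=\max\{t,0\}$ and $\KL{\nu}{\mu}=\sum_z\big(\nu(z)\ln\frac{\nu(z)}{\mu(z)}-\nu(z)+\mu(z)\big)$. Given $\delta\in(0,1)$, set
\[
W=S^{\Lambda+b+1}A^{\Lambda+1},\qquad \eta=\frac{S^\Lambda}{\sqrt{KW}},\qquad \iota=\ln\frac{4HSWK}{\delta}>1 .
\]

\section{The challenge of unknown visit probabilities}\label{sec:com}

Importance weighting divides a loss by the probability of observing it. Here that probability involves two unknown factors, one from the adversarial steps and one from the stochastic steps. COMs move the first factor into the loss. The discount in Section~\ref{sec:main} will deal with the second.

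\paragraph{Conditioned occupancy measure.}
The \emph{node} of a prefix $\tau=(s_1,a_1,\dots,s_h)$ is $x(\tau)=(h,s_h,c)$, where the \emph{condition} $c=(s_i,a_i,s_{i+1})_{i\in\bL,\,i<h}$ lists its adversarial transitions. The only node at step $1$ is denoted $x_1$. Let $Z_h$ be the set of node--action pairs at step $h$, let $Z=\bigcup_hZ_h$, and let $d=|Z|$. For $\mu\in\mathbb R^Z$ write $\mu(x)=\sum_a\mu(x,a)$. For $z=((h,s,c),a)$ define
\[
\varrho_k(z)=\prod_{i\in\bL,\,i<h}p_i^k(s_{i+1}\mid s_i,a_i),\qquad g^k(z)=\varrho_k(z)\,\ell_h^k(s,a).
\]

A \emph{weight function} $r$ consists of numbers $r_h(s'\mid s,a)\in[0,1]$ that equal $1$ at all adversarial steps. Its rows need not sum to one. We regard $\ps$ as a weight function by setting $\ps_h\equiv1$ for $h\in\bL$. A pair $z=((h,s,c),a)$ with $h<H$ and a next state $s'$ determine the next node $x'$. We put $r(x'\mid z)=r_h(s'\mid s,a)$ for these $S$ nodes, and $r(x\mid z)=0$ in all other cases. The COM of $\pi\in\mathcal H$ under $r$ is
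\[
\mu^{r,\pi}(x,a_h)=\sum_{\tau:\,x(\tau)=x}\ \prod_{i\le h}\pi(a_i\mid s_1,a_1,\dots,s_i)\prod_{i<h}r_i(s_{i+1}\mid s_i,a_i),\qquad (x,a_h)\in Z_h .
\]
We abbreviate $\mu^\pi=\mu^{\ps,\pi}$. This vector is the same in all episodes.

\begin{lemma}\label{lem:com}
Let $r,\theta$ be weight functions, let $\pi\in\mathcal H$, and let $z_h$ be the pair visited at step $h$ when $\pi$ is run under $p^k$. For every node $x$ and every $z\in Z_h$,
\begin{gather}
\mu^{r,\pi}(x)=\one{x=x_1}+\sum_{z'}\mu^{r,\pi}(z')\,r(x\mid z'),\label{eq:flow}\\
\E_{\pi,p^k}\Big[\one{z_h=z}\prod_{i<h}\theta_i(s_{i+1}\mid s_i,a_i)\Big]=\varrho_k(z)\,\mu^{\theta\ps,\pi}(z).\label{eq:factor}
\end{gather}
In particular, taking $\theta\equiv1$ gives $V_k^\pi=\ip{\mu^\pi}{g^k}$.
\end{lemma}
\begin{proof}
For \eqref{eq:flow}, sum out the last action and group the prefixes by their previous pair. For \eqref{eq:factor}, write the expectation as a sum over prefixes. In every term the adversarial transitions contribute the same factor $\varrho_k(z)$.
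\end{proof}

\section{History Dependent Regret}\label{sec:main}

\begin{algorithm}[ht]
\caption{\texttt{Discounted COM-OMD}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\tilde\mu^1(z)=1/d$ for all $z\in Z$.
\FOR{$k=1,\dots,K$}
\STATE Compute $\lp^k$, $\theta^k$ and $\Delta_k$ from \eqref{eq:weights} and \eqref{eq:delta}, and let $\hat\mu^k=\argmin_{\mu\in\Delta_k}\KL{\mu}{\tilde\mu^k}$.
\STATE Play $\pi^k(a\mid x)=\hat\mu^k(x,a)/\hat\mu^k(x)$, where $x$ is the current node. Let $z_1^k,\dots,z_H^k$ be the visited pairs.
\STATE Set $\hat\ell^k=0$ on all other pairs, and for $h\in[H]$ set
\[
w_h^k=\prod_{i<h}\theta_i^k(s_{i+1}^k\mid s_i^k,a_i^k),\qquad
\hat\ell^k(z_h^k)=\frac{w_h^k\,\ell_h^k(s_h^k,a_h^k)}{\hat\mu^k(z_h^k)+\eta}.
\]
\STATE Update $\tilde\mu^{k+1}=\hat\mu^k\exp(-\eta\hat\ell^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} maintains two weight functions. At a stochastic step $h$, let $N=N_h^k(s,a)$ and $M=M_h^k(s,a,s')$ count the occurrences of $(s,a)$ and $(s,a,s')$ at that step before episode $k$, and set
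\begin{equation}\label{eq:weights}
\lp_h^k(s'\mid s,a)=\frac{(\sqrt M-\sqrt\iota)_+^2}{\max\{1,N\}},\qquad
\theta_h^k(s'\mid s,a)=\frac{(\sqrt M-\sqrt\iota)_+^2}{(\sqrt M+\sqrt\iota)^2}.
\end{equation}
At adversarial steps both equal $1$. Thus $\lp^k$ is a lower confidence bound on $\ps$, and $\theta^k$ is its ratio to the matching upper bound. The feasible set asks that every node send out at least as much mass as it receives under $\lp^k$:
\begin{equation}\label{eq:delta}
\Delta_k=\Big\{\mu\in\mathbb R_{\ge0}^Z:\ \mu(x)\ge\one{x=x_1}+\sum_z\mu(z)\,\lp^k(x\mid z)\ \text{ for every node }x\Big\}.
\end{equation}
Its members need not be COMs. It contains a positive vector, as one sees by choosing large enough entries step by step. Hence the projection $\hat\mu^k$ exists and is positive. The number $\eta$ serves both as the step size and as the implicit exploration constant, which \citet{slm2026} call $\gamma$.

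\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
\RH\le5\iota H\sqrt{KW}+9H^2S\sqrt{AK\iota}.
\]
In particular, for any set of adversarial steps, $b=\Lambda$ gives $\eta=1/\sqrt{KSA^{\Lambda+1}}$ and
\[
\RH\le\tilde O\big(HS^\Lambda\sqrt{KSA^{\Lambda+1}}+\sqrt{H^4S^2AK}\big).
\]
For consecutive adversarial steps, $b=1$ gives $\eta=\sqrt{S^{\Lambda-2}/(KA^{\Lambda+1})}$ and
\[
\RH\le\tilde O\big(H\sqrt{KS^{\Lambda+2}A^{\Lambda+1}}+\sqrt{H^4S^2AK}\big).
\]
Both rates are attained in time polynomial in $S^{\Lambda+1}$, $A^{\Lambda+1}$, $K$ and $H$.
\end{theorem}

These are the two bounds in Theorem~4.1 of \citet{slm2026}, less the term $H^3S^2A$. As in that paper, $\tilde O$ hides logarithms, including that of the number of conditions. Their abstract and introduction quote $S^{\Lambda+1}$ in the consecutive case, where their theorem has $S^{\Lambda+2}$. Proposition~\ref{prop:exponent} shows that the smaller exponent is not attainable.

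\medskip\noindent\textbf{Proof sketch:}
Let $\mu^*$ be the COM of a best policy in hindsight. By Lemma~\ref{lem:com},
\begin{equation}\label{eq:decomp}
\RH=\underbrace{\sum_k\big(V_k^{\pi^k}-\ip{\hat\mu^k}{\hat\ell^k}\big)}_{\textsc{Bias1}}
+\underbrace{\sum_k\ip{\hat\mu^k-\mu^*}{\hat\ell^k}}_{\textsc{Reg}}
+\underbrace{\sum_k\ip{\mu^*}{\hat\ell^k-g^k}}_{\textsc{Bias2}}.
\end{equation}
With high probability $\theta^k\ps\le\lp^k\le\ps$. The right inequality puts $\mu^*$ in $\Delta_k$, so \textsc{Reg} obeys the usual OMD bound. The left inequality shows that $\hat\mu^k$ dominates the COM of $\pi^k$ under $\theta^k\ps$. In other words, after discounting, the iterate is its own upper occupancy bound. This makes $\hat\ell^k$ optimistic and controls \textsc{Bias2}. In \textsc{Bias1}, $\hat\mu^k$ cancels the denominator of $\hat\ell^k$ up to the term $\eta$. What remains is the loss removed by the discount, and the $j$-th use of a transition removes a fraction of at most $4\sqrt{\iota/j}$. Appendix~\ref{apx:proof} gives the complete proof.

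\section{Discussion}

\textbf{Dependence on the number of states.}
The term $H^2S\sqrt{AK}$ arises from summing the discounts over the $S^2A$ transitions of each step. For stationary dynamics the factor $S$ can be reduced to $\sqrt S$ \citep{li2026,levy2026,zhang2026}. It would be interesting to obtain this by an argument as short as the present one.

\smallskip\noindent\textbf{Other settings.}
\citet{slm2026} also treat Markov regret and unknown adversarial steps, using further algorithms that we have not revisited. Both analyses use the same perturbation bound, so discounting may shorten them too.

\appendix

\section{History Dependent Regret}\label{apx:proof}

\subsection{COM properties}

\begin{lemma}\label{lem:size}
For all $h$, $k$ and $\pi\in\mathcal H$,
\[
|Z_h|\le W,\qquad \sum_{z\in Z_h}\varrho_k(z)\le \frac{W}{S^\Lambda},\qquad \sum_{z\in Z_h}\mu^\pi(z)\le S^\Lambda,\qquad \mu^\pi\le1 .
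\]
\end{lemma}
\begin{proof}
Specify a pair in $Z_h$ in two stages. First choose the current state and action, the actions in the condition, and the first state of each block that starts before step $h$. There are at most $SA\cdot A^\Lambda S^b=W/S^\Lambda$ choices. Then choose the outcomes $s_{i+1}$ of the adversarial steps $i<h$. There are at most $S^\Lambda$ choices, and summing $\varrho_k$ over them, last outcome first, gives at most $1$. This proves the first two bounds.

By \eqref{eq:flow}, the mass of $\mu^\pi$ is $1$ at step $1$, is preserved by a stochastic step, and is multiplied by $S$ at an adversarial step. Finally, given $z$, apply \eqref{eq:factor} with $\theta\equiv1$ and with adversarial transitions for which $\varrho_k(z)=1$. It shows that $\mu^\pi(z)$ is a probability.
\end{proof}

Let $G_1^k$ be the event, determined before episode $k$, that for every stochastic step $h$ and all $s,a,s'$,
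\[
\Big|\sqrt{M_h^k(s,a,s')}-\sqrt{N_h^k(s,a)\,\ps_h(s'\mid s,a)}\Big|\le\sqrt\iota .
\]

\begin{lemma}[Optimism]\label{lem:optimism}
Assume $G_1^k$. Then $\mu^\pi\in\Delta_k$ for every $\pi\in\mathcal H$, and for every $z\in Z_h$,
\[
\E_k\big[w_h^k\,\one{z_h^k=z}\big]\le\varrho_k(z)\,\hat\mu^k(z).
\]
\end{lemma}
\begin{proof}
At stochastic steps, $G_1^k$ says that $(\sqrt M-\sqrt\iota)_+^2\le N\ps\le(\sqrt M+\sqrt\iota)^2$. If $N=0$, then $\lp^k=\theta^k=0$ at that entry. So \eqref{eq:weights} gives, at all steps,
\[
\theta^k\ps\le\lp^k\le\ps .
\]
The right inequality and \eqref{eq:flow} yield $\mu^\pi\in\Delta_k$.

Let $\nu=\mu^{\theta^k\ps,\pi^k}$. By \eqref{eq:factor}, it remains to prove $\nu\le\hat\mu^k$. Suppose that this holds at all steps before that of a node $x$. Then \eqref{eq:flow}, the left inequality and \eqref{eq:delta} give
\[
\nu(x)\le\one{x=x_1}+\sum_z\hat\mu^k(z)\,\lp^k(x\mid z)\le\hat\mu^k(x).
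\]
Since $\pi^k$ depends on a prefix only through its node, $\nu(x,a)=\pi^k(a\mid x)\nu(x)\le\hat\mu^k(x,a)$.
\end{proof}

\subsection{Good event}

Let $L_k=\sum_h\ell_h^k(s_h^k,a_h^k)$. The good event $G$ is the intersection of $G_1=\bigcap_kG_1^k$ with
\[
G_2:\ \sum_k\big(\hat\ell^k(z)-g^k(z)\big)\le\frac\iota\eta\ \text{ for all }z\in Z,
\qquad\quad
G_3:\ \sum_k\big(V_k^{\pi^k}-L_k\big)\le H\sqrt{K\iota}.
\]
None of these events involves the comparator, which may therefore be chosen in hindsight.

\begin{lemma}\label{lem:good}
$\Pr[G]\ge1-\delta$.
\end{lemma}
\begin{proof}
For $M\sim\mathrm{Bin}(N,p)$ we have $\Pr[|\sqrt M-\sqrt{Np}|>\sqrt\iota]\le2e^{-\iota}$ \citep{okamoto1959}. This is the Chernoff bound combined with $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. The outcomes of successive visits to $(s,a)$ at a stochastic step may be drawn in advance as an i.i.d.\ sequence. A union bound over $h,s,a,s'$ and $N\le K$ shows that $G_1$ fails with probability at most $2HS^2AKe^{-\iota}\le\delta/2$.

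For $G_2$ we use the argument of \citet{neu2015}. Fix $z=((h,s,c),a)$, and write $m=\hat\mu^k(z)$ and $Y=w_h^k\,\ell_h^k(s,a)\one{z_h^k=z}\in[0,1]$. Since $e^t\le1/(1-t)$ for $t<1$,
\[
e^{\eta\hat\ell^k(z)}\le\frac{m+\eta}{m+\eta-\eta Y}\le1+\frac{\eta Y}{m}.
\]
On $G_1^k$, Lemma~\ref{lem:optimism} gives $\E_k[Y]\le m\,g^k(z)$, so $\E_k[e^{\eta\hat\ell^k(z)}]\le e^{\eta g^k(z)}$. Hence
\[
\E\Big[\exp\Big(\eta\sum_k\one{G_1^k}\big(\hat\ell^k(z)-g^k(z)\big)\Big)\Big]\le1 .
\]
By Markov's inequality and a union bound over the $d\le HW$ pairs, the probability that $G_1$ holds and $G_2$ fails is at most $de^{-\iota}\le\delta/4$.

Finally, $L_k\in[0,H]$ and $\E_k[L_k]=V_k^{\pi^k}$. By Azuma--Hoeffding, $G_3$ fails with probability at most $e^{-2\iota}\le\delta/4$.
\end{proof}

\subsection{Regret bound}

Write $T=\eta\sum_k\|\hat\ell^k\|_1$.

\begin{lemma}\label{lem:bias1}
Under $G$, $\ \textsc{Bias1}\le9H^2S\sqrt{AK\iota}+T$.
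\end{lemma}
\begin{proof}
By the definition of $\hat\ell^k$, and since $w_H^k\le w_h^k\le1$,
\[
\ip{\hat\mu^k}{\hat\ell^k}+\eta\|\hat\ell^k\|_1=\sum_hw_h^k\,\ell_h^k(s_h^k,a_h^k)\ge L_k-H(1-w_H^k).
\]
With $G_3$, this gives $\textsc{Bias1}\le H\sqrt{K\iota}+T+H\sum_k(1-w_H^k)$.

When a triple $(s,a,s')$ occurs at a given stochastic step for the $j$-th time, its count is $M=j-1$. Its discount $\theta$ then satisfies
\[
1-\theta=1-\Big(1-\frac{2\sqrt\iota}{\sqrt M+\sqrt\iota}\Big)_+^2\le\frac{4\sqrt\iota}{\sqrt M+\sqrt\iota}\le4\sqrt{\iota/j}.
\]
Now use $1-\prod_i\theta_i\le\sum_i(1-\theta_i)$, then $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, and then Cauchy--Schwarz, noting that the final counts of each step sum to $K$:
\[
\sum_k(1-w_H^k)\le\sum_{h\text{ stochastic}}\ \sum_{s,a,s'}8\sqrt{\iota\,M_h^{K+1}(s,a,s')}\le8HS\sqrt{AK\iota}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reg}
Under $G$, $\ \textsc{Reg}\le HS^\Lambda\iota/\eta+T/2$.
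\end{lemma}
\begin{proof}
This is the standard OMD calculation. The Pythagorean inequality \citep[Lemma~11.3]{cbl2006} gives
\begin{equation}\label{eq:pyth}
\KL{\nu}{\hat\mu^k}\le\KL{\nu}{\tilde\mu^k}\qquad\text{for all }\nu\in\Delta_k .
\end{equation}
By Lemma~\ref{lem:optimism} this applies to $\nu=\mu^*$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, and $\hat\mu^k\hat\ell^k\le1$, we get
\[
\KL{\mu^*}{\tilde\mu^{k+1}}-\KL{\mu^*}{\tilde\mu^k}
\le\eta\ip{\mu^*}{\hat\ell^k}+\ip{\hat\mu^k}{e^{-\eta\hat\ell^k}-1}
\le\eta\ip{\mu^*-\hat\mu^k}{\hat\ell^k}+\frac{\eta^2}2\|\hat\ell^k\|_1 .
\]
Summing over $k$ gives $\textsc{Reg}\le\KL{\mu^*}{\tilde\mu^1}/\eta+T/2$. Since $\mu^*\le1$ and $1\le\|\mu^*\|_1\le HS^\Lambda$ (Lemma~\ref{lem:size}), we have $\KL{\mu^*}{\tilde\mu^1}\le\|\mu^*\|_1\ln d\le HS^\Lambda\iota$.
\end{proof}

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:main}]
We may assume $W\le K$, since otherwise the bound exceeds $HK$. Assume $G$, which has probability at least $1-\delta$. By $G_2$, Lemma~\ref{lem:size} and $S^\Lambda/\eta=\sqrt{KW}$,
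\[
\textsc{Bias2}\le\frac{HS^\Lambda\iota}\eta=\iota H\sqrt{KW},\qquad
T\le\frac{\eta KHW}{S^\Lambda}+HW\iota\le2\iota H\sqrt{KW}.
\]
Substituting these bounds and Lemmas~\ref{lem:bias1} and~\ref{lem:reg} into \eqref{eq:decomp},
\[
\RH\le9H^2S\sqrt{AK\iota}+2\iota H\sqrt{KW}+\tfrac32T\le9H^2S\sqrt{AK\iota}+5\iota H\sqrt{KW}.\qedhere
\]
\end{proof}

\subsection{Running time}

We count arithmetic operations, including $\exp$, $\ln$ and square roots. An episode takes $\mathrm{poly}(d,S)$ operations and one convex program with $d\le HW$ variables and at most $2d$ linear constraints. We check that an approximate solution suffices.

Let $v(z)=(3d)^h$ for $z\in Z_h$, and let $\xi=1/(2K\|v\|_1)$. Since $\lp^k\le1$, the cube $v+[-1,1]^Z$ lies in every $\Delta_k$. Let $\mu$ be the exact projection and suppose that $\|y-\mu\|_\infty\le\xi$. Take $\hat\mu^k=y+\xi v$, which is $\mu$ plus $\xi$ times a point of the cube. Then $\hat\mu^k\in\Delta_k$, $\hat\mu^k\ge\mu$ and $\|\hat\mu^k-\mu\|_1\le1/K$. So \eqref{eq:pyth} holds up to an additive $1/K$. This adds $1/\eta\le\sqrt{KW}$ to the regret bound and affects no other step.

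It remains to find $y$. As $\eta\hat\ell^k\le1$, the entries of $\tilde\mu^k$ are at least $\xi/e$, and $\KL{v}{\tilde\mu^k}$ grows by at most $\|v\|_1+1$ per episode. Since $\KL v\mu\ge\|\mu\|_1/2-\|v\|_1$, the iterates, their exact projections and the cube all lie in $[0,R]^Z$ for some $R$ with $\ln R=O(H\ln(3d)+\ln K)$. On this box the objective is $(1/R)$-strongly convex and bounded by $\mathrm{poly}(d,R,\ln(1/\xi))$. The ellipsoid method \citep{gls1988} minimizes it over $\Delta_k\cap[0,R]^Z$ to accuracy $\xi^2/(2R)$ in $\mathrm{poly}(d,\ln K)$ operations, and this gives $y$. The proof of Theorem~\ref{thm:main} is complete.

\section{Two remarks on the original statement}

This appendix explains the form of Theorem~\ref{thm:main} and is not used in its proof.

\subsection{The original estimator}

For $\Lambda=0$, \texttt{COM-OMD} starts from the uniform policy, uses $\eta=\gamma=1/\sqrt{KSA}$, and divides each observed loss by $u_h^k(s,a)+\gamma$. Here $u_h^k$ is the largest occupancy over a confidence set around the empirical transitions $\bar p$. The radius is at least $2\sqrt{\bar p/N}+14/N$ in each entry, and unvisited rows are unrestricted. The next proposition holds whether the maximum is taken with the policy fixed to $\pi^k$, as in \citet{jin2020}, or over all policies.

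\begin{proposition}\label{prop:original}
Let $\Lambda=0$, $H=4$, $A=2$, $S$ even and $K=\lceil S^{9/4}\rceil$. There is an instance on which \texttt{COM-OMD} has regret at least $K/4$ with probability tending to $1$ as $S\to\infty$. The bound stated for it is $\tilde O(S^{17/8})=o(K)$.
\end{proposition}
\begin{proof}
Split $\cS$ into halves $U$ and $U'$, and let every transition be uniform on $U$. Action $2$ has loss $1$ at step $4$, and all other losses are $0$. By Chernoff bounds, with probability tending to $1$, each state occurs at most $3K/S$ times at each step $h\ge2$, and each pair $(s_2,s_3)$ occurs at most $5K/S^2$ times. Assume this, let $\beta=S^2/K$, and let $S$ be large.

For every visited row at step $2$, the distribution $(1-\beta)\bar p+\beta\,\mathrm{Unif}(U')$ lies in the confidence set. Indeed, the entries in $U'$ move by $2\beta/S\le14/N$. The entries in $U$ move by $\beta\bar p\le2\sqrt{\bar p/N}$, because $\beta^2N\bar p\le5\beta\le4$. So the confidence set allows reaching $U'$ at step $3$ with probability $\beta$. The rows of $U'$ are unvisited and may all point to any chosen state. Hence $u_4^k(s,a)\ge\beta\,\pi_4^k(a\mid s)$ for all $k,s,a$.

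No transition follows step $4$, so the constraints involve the last-step variables only through their sums over actions. The OMD update of $\pi_4^k(\cdot\mid s)$ is therefore exponential weights. While $\pi_4^k(2\mid s)\ge1/4$, a visit to $s$ lowers the log-odds of action $2$ by at most $4\eta/\beta$. The total decrease is at most $(3K/S)(4\eta/\beta)=O(S^{-1/8})$. Thus $\pi_4^k(2\mid s)\ge1/4$ for all $k$ and $s$, whereas always playing action $1$ has no loss.
\end{proof}

The example concerns the additive term $H^3S^2A$ and does not contradict the leading terms as $K\to\infty$. The discrepancy comes from the proof of the perturbation bound. There, conditional occupancies are summed to $1$ over target states, although each target state has its own transition function.

\subsection{The exponent for consecutive steps}

\begin{proposition}\label{prop:exponent}
Let $\Lambda=1$, $H=4$, $A=2$, $S$ even and $K=S^5$. Every learner has $\E[\RH]\ge S^4/16$ on some instance. In contrast, $H\sqrt{K(SA)^{\Lambda+1}}+H^3S^2A+H^2S\sqrt{AK}=O(S^{7/2})$.
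\end{proposition}
\begin{proof}
We use Assouad's method. Let $\cA=\{\pm1\}$ and $\bL=\{2\}$, and split the states into pairs $\{s',\bar s'\}$. Draw uniform signs $\sigma(s,s',s'')$ subject to $\sigma(s,\bar s',s'')=-\sigma(s,s',s'')$. Steps $1$ and $3$ lead to a uniform state. In episode $k$, step $2$ sends $s$ to $f_k(s)$, where $f_k:\cS\to\cS$ is a fresh uniformly random function. Let $\epsilon=1/(4S)$, and draw labels $y_k(s'')\in\{\pm1\}$ with mean $\epsilon\sum_s\sigma(s,f_k(s),s'')$. The only loss is $\ell_4^k(s'',a)=\one{a\ne y_k(s'')}$.

In each episode the learner sees a uniform triple $t=(s_2,s_3,s_4)$ and, after acting, the label $y_k(s_4)$. Given $\sigma$, these observations are i.i.d. The label has conditional mean $\epsilon\sigma(t)$, because the terms with $s\ne s_2$ average to zero. So playing $a_4\ne\sigma(t)$ costs $\epsilon$ more in expectation than the history-dependent policy $a_4=\sigma(t)$.

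Flipping one pair of signs changes the law of $K$ observations by a relative entropy of at most $K\cdot(2/S^3)\cdot4\epsilon^2=1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Hence in every episode $a_4\ne\sigma(t)$ with probability at least $1/4$, and the expected regret is at least $K\epsilon/4=S^4/16$.
\end{proof}

\end{document}
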